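# Optimal Barycentric Decoding for Coded Computing: Chebyshev Stability on Arbitrary Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berrut Approximated Coded Computing (BACC) decodes by barycentric rational interpolation through the answers that arrive in time. The stragglers therefore choose the interpolation nodes, and the guarantees of BACC deteriorate cubically with their number. We show that the barycentric weights can compensate for any choice of nodes: for $n+1$ arbitrary real nodes, there are weights with Lebesgue constant at most $\frac2\pi\ln n+O(1)$. We determine the worst case over all node sets exactly, for every $n$. It equals a Lebesgue constant of polynomial interpolation at Chebyshev points. This solves the worst-case form of the weight optimization problem of Berrut and Mittelmann. We also give a geometric criterion, with a converse, for combining this stability with exactness on polynomials of high degree. With $N+1$ workers and any $s\le cN$ stragglers, we obtain a barycentric decoder with Lebesgue constant $O(\log N)$ that is exact up to degree $\Omega(N/(s+1))$. On equidistant nodes, we obtain a linear barycentric interpolant with logarithmic Lebesgue constant and root-exponential convergence, whose exponent is the best possible for a stable method.

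## I. Introduction

Coded computing protects a distributed computation against slow workers by giving each worker a combination of the inputs. Lagrange coded computing [2] does this exactly for polynomials, but it is badly conditioned over the reals. Jahani-Nezhad and Maddah-Ali [1] introduced BACC to treat general functions. They replace polynomial interpolation by the barycentric formula with Berrut's weights $(-1)^k$ [3], and they attach the workers to Chebyshev points.

Classical interpolation theory asks where to put the nodes. The BACC decoder has no such freedom, because its nodes are whatever the stragglers leave. Its only free parameters are the weights. This raises three questions.

1. With $s$ stragglers, the Lebesgue constant is bounded in [1] by $O((s+1)^3\log N)$. Can the dependence on $s$ be removed? More generally, does every node set admit well-conditioned weights?
2. The error bound in [1] is $O((s+1)^3/N)$, however smooth the function is. Can well-conditioned weights also give spectral accuracy?
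3. Which property of the nodes decides this?

Berrut and Mittelmann [4] posed the problem of minimizing the Lebesgue constant over the weights for given nodes, and studied it numerically. The logarithmic bounds that we know of all assume regular nodes. Bos, De Marchi, Hormann and Sidon [5] treat Berrut's weights on well-spaced nodes, and their theorem underlies [1] and its variant [6]. Zhao and Xiang [7] study Lebesgue constants for nodes that follow a limiting density. Floater and Hormann [8] give pole-free weights that reproduce polynomials of any prescribed degree, and these are used for coded computing in [9]. However, even on equidistant nodes, their Lebesgue constant grows exponentially with that degree [10].

Other work gives up the barycentric formula. The smoothing-spline scheme of [11] has mean squared error $O(s^3/N^3)$, and $O(\log^3N/N^3)$ for independent stragglers. Cubic B-splines are used in [12]. These guarantees have a fixed algebraic order.

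We answer all three questions.

- **Stability (Theorem 1).** Every node set admits weights that are as well conditioned as polynomial interpolation at Chebyshev points. No spacing assumption is needed, and the bound is sharp for every number of nodes.
- **Accuracy (Theorems 2 and 3).** Color the gaps between consecutive nodes alternately black and white. Suppose that each color fills a fixed fraction of every interval of angular length $h$. Then there are weights with logarithmic Lebesgue constant that reproduce polynomials of degree $\Omega(1/h)$. This condition is also necessary, up to powers of the Lebesgue constant.
- **Decoding (Corollary 1).** A change of weights gives BACC the error $O(((s+1)/N)^r\log N)$ for $C^r$ functions, for all $r$ at once. For analytic functions the error is $O(e^{-\Omega(N/(s+1))}\log N)$.

The main tool is a principle that turns any Schur multiplier bound into barycentric weights (Lemma 2). It combines a convexity argument with two known facts: the orthogonality of interlacing Cauchy matrices, familiar from Clark's theory [13], and the Schur multiplier norm of the sign matrix, studied by Mathias [14].

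Section II collects background, and Section III describes the decoder. Section IV states the guarantees, and Section V applies them to equidistant nodes. The longer proofs are in the Supplementary Materials.

### A. Notation

We write $[n]=\{0,\dots,n\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. For a set, $|\cdot|$ is its cardinality or its Lebesgue measure. The error of best uniform approximation of $g$ on $[-1,1]$ by polynomials of degree at most $m$ is $E_m(g)$. Matrix-valued functions are treated entrywise.

## II. Preliminaries

**Definition 1 (Barycentric interpolant).** Given real nodes $x_0<\dots<x_n$ and nonzero real weights $w_k$, put
$$
L(x)=\prod_{k=0}^n(x-x_k),\qquad D(x)=\sum_{k=0}^n\frac{w_k}{x-x_k}=\frac{q(x)}{L(x)},\qquad \ell_k(x)=\frac{w_k}{(x-x_k)D(x)} .
$$
The interpolant of $g$ is $\mathcal Ig=\sum_kg(x_k)\ell_k$. Its *Lebesgue constant* on an interval $J$ is $\Lambda=\sup_J\sum_k|\ell_k|$. It has *order* $m$ if it reproduces all polynomials of degree at most $m$.

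**Remark 1.** If $\Lambda$ is finite on $J$, then $q$ has no zero in $J$. If $J$ also contains the nodes, then the weights $w_k=q(x_k)/L'(x_k)$ alternate in sign. By partial fractions, order $m$ is equivalent to $\deg q\le n-m$, and hence to $\sum_kw_kx_k^i=0$ for $0\le i<m$.

If the order is $m$ and the samples have errors at most $\eta$, then the error on $[-1,1]$ is at most
$$
(1+\Lambda)E_m(g)+\Lambda\eta. \tag{1}
$$

**Definition 2 (Chebyshev constant).** For $\nu\ge1$, let
$$
\lambda_\nu=\frac1\nu\sum_{l=1}^{\nu}\frac1{\sin\frac{(2l-1)\pi}{2\nu}} .
$$
This is the Lebesgue constant of polynomial interpolation at $\nu$ Chebyshev points of the first kind. It satisfies $\lambda_\nu=\frac2\pi\ln\nu+O(1)$ and $\lambda_\nu\le1+\frac2\pi\ln\nu$ [15].

Let $H^2$ be the Hardy space of the unit disc, viewed inside $L^2(d\theta/2\pi)$, and let $P_+$ be the orthogonal projection onto it. We use the following classical facts.

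**Lemma 1.**

(a) *(Weak type inequality [16], [17].) Let $G$ be $\sum_kc_k/(x-x_k)$ on the line, or $\sum_kc_k\cot\frac{\theta-\theta_k}2$ on the circle, with real parameters. Then $|\{|G|>t\}|\le C\sum_k|c_k|/t$ for all $t>0$.*

(b) *(Fejér–Riesz.) If a polynomial $q$ is positive on $[-1,1]$, then $q(\cos\theta)=|A(e^{i\theta})|^2$ for a real polynomial $A$ of the same degree with no zero in the closed unit disc.*

(c) *(Model spaces [18].) For such $A$ and $d\ge\deg A$, the function $B(z)=z^dA(1/z)/A(z)$ is a Blaschke product, and $H^2\ominus BH^2=\{Q/A:\deg Q<d\}$. The projection of $T\in H^2$ onto this space is $T-BP_+(\bar BT)$.*

### A. An overview of BACC

A master wants $f(\mathbf X_0),\dots,f(\mathbf X_{K-1})$. In [1], it forms Berrut's interpolant $u$ with $u(\alpha_i)=\mathbf X_i$, where $\alpha_i=\cos\frac{(2i+1)\pi}{2K}$. Worker $j\in[N]$ receives $u(z_j)$, with $z_j=\cos\frac{j\pi}N$, and returns $g(z_j)$, where $g=f\circ u$. Since $u$ has no real poles, $g$ is as smooth as $f$.

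Let $\mathcal F$ be the set of workers that respond, and let $s=N+1-|\mathcal F|$. The master interpolates their answers with the weights $(-1)^k$ and evaluates the result at the points $\alpha_i$.

## III. The Proposed Scheme

We change only the decoding weights.

**Step 1.** The master encodes and the workers compute as in BACC. The master sorts the points $z_j$, $j\in\mathcal F$, as $x_0<\dots<x_n$. If some $\alpha_i$ is among them, the corresponding answer is used directly and $\alpha_i$ is omitted below.

**Step 2.** Let $j(i)+1$ be the number of nodes to the left of $\alpha_i$. For a target order $m$ and a bound $\Lambda$, the master solves the linear feasibility problem
$$
\begin{aligned}
&W_k\ge0,\qquad \sum_kW_k=1,\qquad \sum_k(-1)^kW_kx_k^{\,l}=0\quad(0\le l<m),\\
&\sum_k\frac{W_k}{|\alpha_i-x_k|}\le\Lambda\,(-1)^{j(i)}\sum_k\frac{(-1)^kW_k}{\alpha_i-x_k}\quad\text{for all }i .
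\end{aligned}\tag{2}
$$
The smallest feasible $\Lambda$ can be located by bisection.

**Step 3.** The master evaluates the barycentric formula with $w_k=(-1)^kW_k$ at each $\alpha_i$.

Every solution of (2) obeys the error bound (1) at the points $\alpha_i$. The task is to show that (2) is feasible with small $\Lambda$ and large $m$. We prove this with the inequalities imposed on the whole interval.

**Remark 2.** The program does not depend on $f$ or on the data, and it is solved once per straggler pattern. Each output entry then costs $O(|\mathcal F|)$ operations, as in BACC. We do not have a closed formula for the weights.

**Remark 3.** Without the barycentric form, stability alone is easy to obtain, for instance by piecewise linear interpolation. High order can be obtained by oversampled polynomial fitting. Our results concern what a single real rational interpolant of degree $n$ can do on $n+1$ prescribed nodes.

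## IV. Analytical Guarantees

For a kernel $b(x,k)$, write $\|b\|_*\le\gamma$ if
$$
b(x,k)=\sum_lc_l\,\phi_l(x)\psi_l(k),\qquad |\phi_l|\le1,\quad|\psi_l|\le1,\quad\sum_l|c_l|\le\gamma ,
$$
where the factors may be complex. Such a bound is preserved by taking imaginary parts.

**Lemma 2.** *Let $x_0<\dots<x_n$ be real, with $\nu=n+1$ odd. Let $b(x,k)$ be real, continuous and compactly supported in $x$. Suppose that $(x-x_k)b(x,k)\ge0$ and $\|b\|_*\le\gamma<1$. Then there are nonzero real weights such that*
$$
\sum_{k=0}^n\Big(\frac{1-\gamma}{\lambda_\nu}+|b(x,k)|\Big)|\ell_k(x)|\le1\qquad\text{for all }x\in\mathbb R .
$$

*Proof.* See Section VI-A. ∎

**Theorem 1.**

(a) *Any odd number $\nu$ of distinct real nodes admits weights whose Lebesgue constant on the whole real line is at most $\lambda_\nu$.*

(b) *Let $n\ge1$, and let $\nu$ be the largest odd integer not exceeding $n$. With $\Lambda$ measured on $[x_0,x_n]$,*
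$$
\sup_{x_0<\dots<x_n}\ \inf_{w_0,\dots,w_n}\Lambda=\lambda_\nu=\frac2\pi\ln n+O(1).
$$

*Proof.* Part (a) is Lemma 2 with $b=0$ and $\gamma=0$. Part (b) is proved in Section VI-B. ∎

For example, on the four nodes $\pm1,\pm(1-\varepsilon)$, Berrut's weights give $\sum_k|\ell_k(0)|=(2-\varepsilon)/\varepsilon$. This is of order $N^2$ when $\mathcal F=\{0,1,N-1,N\}$. The infimum over all weights is at most $\lambda_3=5/3$.

We now turn to accuracy. The sign of $L$ gives the alternating coloring of the gaps.

**Definition 3 (Balanced nodes).** Nodes in $[-1,1]$ are *$(h,\beta)$-balanced* if, for every interval $I\subset[0,\pi]$ of length $h$, both sets $\{\theta\in I:\pm L(\cos\theta)>0\}$ have measure at least $\beta h$.

The definition places no lower bound on the distance between nodes and no restriction on the ratio of adjacent gaps.

**Theorem 2.** *There are absolute constants $c_0,C>0$ with the following property. If $n+1$ nodes are $(h,\beta)$-balanced and $h\le c_0\beta^9$, then they admit weights with order $m$ and Lebesgue constant $\Lambda$ on $[-1,1]$, where*
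$$
m=\lfloor c_0\beta^9/h\rfloor,\qquad \Lambda\le C\beta^{-6}\ln(n+2).
$$

*Proof.* Lemma 2 is used to construct a stable interpolant with many complex poles near every part of $[-1,1]$. Some of these poles are then traded for polynomial exactness. The details are in Section VI-C. ∎

**Theorem 3.** *There are absolute constants $c,C_0>0$ with the following property. Suppose that nodes in $[-1,1]$ admit weights with order $m$ and Lebesgue constant $\Lambda$ on $[-1,1]$, and that $h=C_0\Lambda/m\le\pi$. Then the nodes are $(h,c\Lambda^{-3})$-balanced.*

*Proof.* See Section VI-D. ∎

**Remark 4.** Up to powers of $\log n$, stable interpolation of order $m$ is therefore possible exactly when the nodes are balanced at scale $1/m$. Small gaps are not enough. If the nodes come in very close pairs, one color has almost no measure, however densely the pairs are placed. We have not optimized the exponents of $\beta$ and $\Lambda$.

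**Corollary 1.** *The scheme of Section III has the following guarantees.*

(a) *For every $\mathcal F$ of odd size, (2) is feasible with $m=0$ and $\Lambda=1+\frac2\pi\ln|\mathcal F|$. If $|\mathcal F|$ is even, one answer can be discarded.*

(b) *For every pattern of $s$ stragglers with $s+1\le cN$, (2) is feasible with $m=\lfloor cN/(s+1)\rfloor$ and $\Lambda=C\ln N$. If the answers have errors at most $\eta$, then every $f(\mathbf X_i)$ is recovered with error at most*
$$
C\ln N\,\big(E_m(g)+\eta\big).
$$

(c) *Suppose that workers straggle independently with probability $p<1$. For large $N$, with probability at least $1-1/N$, the conclusions of (b) hold with $m=\lfloor c_pN/\ln N\rfloor$ and with constants depending only on $p$.*

*Proof.* Suppose that every $H$ consecutive workers include at least $\gamma H$ that respond. An interval in $[0,\pi]$ of length $h=(H+1)\pi/N$ contains the cells $[(j-\frac12)\frac\pi N,(j+\frac12)\frac\pi N]$ of $H$ consecutive workers. If $j\in\mathcal F$, then $L(\cos\theta)$ has opposite signs on the two halves of cell $j$. Each sign thus occupies measure at least $\gamma H\pi/(2N)\ge\gamma h/4$, and the nodes are $(h,\gamma/4)$-balanced.

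For (b), take $H=2(s+1)$ and $\gamma=1/2$. For (c), take $H=\lceil24\ln N/(1-p)\rceil$ and $\gamma=(1-p)/2$. By the Chernoff bound, each window then fails with probability at most $N^{-3}$. In both cases, apply Theorem 2 and (1). Part (a) follows from Theorem 1(a). ∎

**Remark 5.** Let $\eta=0$. By the theorems of Jackson and Bernstein, the error in (b) is $O(((s+1)/N)^r\log N)$ for $g\in C^r$. For analytic $g$ it is $O(e^{-\Omega(N/(s+1))}\log N)$ in (b) and $e^{-\Omega(N/\log N)}$ in (c). As in [1], the constants depend on $K$ and on the data through $g$.

For uniform recovery of $g\in C^r$, this rate is optimal up to the logarithm. Indeed, $s$ central stragglers leave a gap of length at least $c(s+1)/N$. That gap supports a bump of unit $C^r$ norm and height $c_r((s+1)/N)^r$, which no decoder can see.

**Remark 6.** No weights avoid the logarithm in the Lebesgue constant, even for $s=0$. Let $y_j=\cos\varphi_j$, with $\varphi_j=(j+\frac12)\pi/N$, be the zeros of the Chebyshev polynomial $T_N$. Then $\sum_j(-1)^j\sin\varphi_j/(x-y_j)=N/T_N(x)$. If $\Lambda$ is finite, $D$ alternates in sign along the $y_j$, so $\sum_j\sin\varphi_j|D(y_j)|\le N\sum_k|w_k|$. On the other hand, comparison with the harmonic series gives $\sum_j\sin\varphi_j/|y_j-x_k|\ge cN\ln N$ for each $k$. Hence $\Lambda\ge c\ln N$.

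## V. Application to Equidistant Nodes

Equidistant nodes are the standard test for barycentric interpolation. Platte, Trefethen and Kuijlaars [19] proved that no stable method converges too fast on them. Suppose that a method has error $O(e^{-cn^\tau})$, with $1/2<\tau\le1$, on the bounded analytic functions in a fixed neighborhood of $[-1,1]$. Then its condition number is at least $e^{c'n^{2\tau-1}}$. Linear barycentric interpolation attains the borderline exponent $\tau=1/2$.

**Corollary 2.** *For all large $n$, the nodes $x_k=-1+2k/n$ admit weights with Lebesgue constant at most $C\ln n$ and order $\lfloor c\sqrt n\rfloor$. Hence $\max_{[-1,1]}|\mathcal Ig-g|=O(e^{-c_g\sqrt n})$ for every $g$ analytic on $[-1,1]$, with $c_g>0$.*

*Proof.* In the variable $\theta=\arccos x$, the gaps have length at most $\delta=\pi/\sqrt n$, and their lengths are monotone on each side of the middle. On any interval, the difference between the measures of the two colors consists of at most two monotone alternating sums and two partial gaps. It is therefore at most $4\delta$. The nodes are $(8\delta,1/4)$-balanced, and Theorem 2 and (1) apply. ∎

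For comparison, the Floater–Hormann weights of the same order have Lebesgue constant $e^{\Omega(\sqrt n)}$ [10].

## VI. Supplementary Materials

### A. Proof of Lemma 2

**Step 1: Passing to the circle.** Write $x=\tan(t/2)$ and $x_k=\tan(t_k/2)$, with $t_k\in(-\pi,\pi)$. Then
$$
\sin\frac{t-t_k}2=\cos\frac t2\,\cos\frac{t_k}2\,(x-x_k). \tag{3}
$$
For the weights $w_k=(-1)^kW_k/\cos(t_k/2)$, it follows that
$$
\ell_k(x)=\frac{(-1)^kW_k}{\sin\frac{t-t_k}2\;D^\circ(t)},\qquad D^\circ(t)=\sum_k\frac{(-1)^kW_k}{\sin\frac{t-t_k}2}. \tag{4}
$$
Put $t_{n+1}=t_0+2\pi$, and let $G_j=(t_j,t_{j+1})$ for $j\in[n]$. There are as many gaps $G_j$ as weights.

**Step 2: Orthogonality.** Choose any points $y_j\in G_j$. We claim that
$$
\Big[1\Big/\sin\frac{y_j-t_k}2\Big]_{j,k}=\mathbf\Delta_1\mathbf U\mathbf\Delta_2, \tag{5}
$$
where $\mathbf U$ is orthogonal and $\mathbf\Delta_1,\mathbf\Delta_2$ are positive diagonal matrices.

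After a common shift, all the angles lie in $(-\pi,\pi)$. By (3), it then suffices to treat the matrix $[1/(b_j-a_k)]$ with $a_0<b_0<a_1<\dots<a_n<b_n$. Interlacing gives
$$
R(z)=\prod_k\frac{z-b_k}{z-a_k}=1-\sum_k\frac{\sigma_k}{z-a_k},\qquad\sigma_k>0 .
$$
For $j\ne l$,
$$
0=\frac{R(b_j)-R(b_l)}{b_j-b_l}=\sum_k\frac{\sigma_k}{(b_j-a_k)(b_l-a_k)} .
$$
Thus $[\sqrt{\sigma_k}/(b_j-a_k)]$ has orthogonal rows. Normalizing them proves (5).

**Step 3: The sign kernel.** For $t\in G_j$, we have $\operatorname{sgn}(t-t_k)=S(j-k)$, where $S(d)=1$ for $0\le d<\nu$ and $S(d+\nu)=-S(d)$. Let $\zeta_l=e^{i\pi(2l-1)/\nu}$. Discrete Fourier inversion gives
$$
S(j-k)=\sum_{l=1}^\nu\frac{2}{\nu(1-\zeta_l^{-1})}\,\zeta_l^{\,j}\zeta_l^{-k}.
$$
The moduli of the coefficients sum to $\lambda_\nu$. Define
$$
a(t,k)=\frac{1-\gamma}{\lambda_\nu}\operatorname{sgn}(t-t_k)+\operatorname{sgn}\Big(\cos\frac t2\Big)\,b(x,k).
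$$
The second term vanishes near $t=\pi$, so $a$ is continuous on each gap. By (3), both terms have the sign of $\sin\frac{t-t_k}2$ wherever they are nonzero.

We also have $\|a\|_*\le1$. Hence $|a|\le1$. Moreover, the matrix $[a(y_j,k)U_{jk}]$ has spectral norm at most $1$, because each term in the expansion of $a$ multiplies $\mathbf U$ on both sides by diagonal contractions.

**Step 4: Convexity.** Fix $0<\vartheta<1$. For $t\in G_j$, define $\mathbf v(t)\in\mathbb R^\nu$ by
$$
v_k(t)=\frac{(-1)^{j+k}-\vartheta\,a(t,k)}{\sin\frac{t-t_k}2}.
$$
By (5), the matrix with rows $\mathbf v(y_0),\dots,\mathbf v(y_n)$ is
$$
\mathbf\Delta_1\Big([(-1)^{j+k}U_{jk}]-\vartheta\,[a(y_j,k)U_{jk}]\Big)\mathbf\Delta_2 .
$$
The middle factor is an orthogonal matrix minus a matrix of norm less than $1$, so it is invertible. The determinant therefore has one fixed sign on the connected set $G_0\times\dots\times G_n$.

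By multilinearity, the determinant keeps this sign when, for every $j$, row $j$ is replaced by any point of the convex hull of $\mathbf v(G_j)$. Such rows are always linearly independent. Consequently, $\mathbf 0$ is not in the convex hull of $\bigcup_j\mathbf v(G_j)$. By separation in $\mathbb R^\nu$, there is $\mathbf W\ne\mathbf 0$ with $\langle\mathbf W,\mathbf v(t)\rangle\ge0$ for every $t$ in every gap.

As $t\downarrow t_k$, the entry $v_k(t)$ tends to $+\infty$ and the other entries stay bounded. Hence $W_k\ge0$. Normalize $\sum_kW_k=1$, and let $\vartheta\uparrow1$ along a subsequence on which $\mathbf W$ converges. We obtain
$$
(-1)^jD^\circ(t)\ge\sum_k\Big(\frac{1-\gamma}{\lambda_\nu}+|b(x,k)|\Big)\frac{W_k}{\big|\sin\frac{t-t_k}2\big|}\ge\frac{1-\gamma}{\lambda_\nu}\qquad(t\in G_j). \tag{6}
$$

**Step 5: No weight vanishes.** By (6), $D^\circ$ is bounded away from zero and has opposite signs on the two sides of each $t_k$. For $k=0$, this uses $D^\circ(t+2\pi)=-D^\circ(t)$ and the fact that $n$ is even. If $W_k$ were zero, $D^\circ$ would be continuous at $t_k$, which is impossible.

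Dividing (6) by $|D^\circ(t)|$ and using (4) proves the lemma away from the nodes. It holds at the nodes by continuity. ∎

### B. Proof of Theorem 1(b)

**Upper bound.** Apply part (a) to $x_1,\dots,x_\nu$, and call the resulting denominator $D_0$. It has no real zero, so $|D_0|$ is bounded below on $[x_0,x_n]$. Give the one or two remaining end nodes weights of modulus $\varepsilon$, continuing the alternation of signs.

On the gap next to an added node, its term has the same sign as $D_0$. It adds equal amounts to $\sum_k|w_k|/|x-x_k|$ and to $|D|$, which cannot increase their ratio. On the rest of $[x_0,x_n]$, that term is $O(\varepsilon)$. Thus $\Lambda\le\lambda_\nu+O(\varepsilon)$.

**Lower bound.** Let $\bar t_k=-\pi+2\pi k/\nu$, and let $y_j=\bar t_j+\pi/\nu$ for $j\in[\nu-1]$. For small $\delta>0$, choose the nodes $x_k=\tan(t_k/2)$ with
$$
t_0=-\pi+\delta,\qquad t_k=\bar t_k\ \ (0<k<\nu),\qquad t_\nu=\pi-\delta .
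$$
If $n=\nu+1$, add $t_n=\pi-\delta/2$. Since $\nu$ is odd,
$$
\sum_{j=0}^{\nu-1}\frac{(-1)^j}{\sin\frac{t-y_j}2}=\frac{\nu}{\sin\frac{\nu(t-y_0)}2}.
$$
Indeed, the difference of the two sides is entire, antiperiodic, and tends to zero as $|\operatorname{Im}t|\to\infty$. At every $t=\bar t_k$, this sum has modulus $\nu$, while the moduli of its terms add up to $\nu\lambda_\nu$.

Take any weights with finite $\Lambda$, written as in (4) with $\sum_k|W_k|=1$. By Remark 1, $D^\circ$ alternates in sign along the $y_j$. Therefore, uniformly in the weights,
$$
\sum_j|D^\circ(y_j)|=\Big|\sum_j(-1)^jD^\circ(y_j)\Big|\le\nu+O(\delta),\qquad
\sum_{j,k}\frac{|W_k|}{\big|\sin\frac{y_j-t_k}2\big|}=\nu\lambda_\nu+O(\delta).
$$
The second sum is at most $\Lambda$ times the first. Letting $\delta\to0$ completes the proof. ∎

### C. Proof of Theorem 2

Since $\beta\le1/2$, we may assume that $h$ is small by taking $c_0$ small. Put $\varrho=e^{-h}$ and $x_k=\cos\theta_k$. In this proof, $|\theta-\theta'|$ denotes distance on the circle.

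If $n+1$ is even, add an auxiliary node at $x=2$. It will be removed in Step 5. The number $\nu$ of nodes is now odd, and $\nu\le n+2$.

**Step 1: Weights with a local lower bound on $|D|$.** Let
$$
\xi(\theta)=\cos(\theta-ih)=\cos\theta\cosh h+i\sin\theta\sinh h .
$$
For $x=\cos\theta$ with $\theta\in[0,\pi]$, define
$$
b(x,k)=\frac{(x-x_k)\operatorname{Im}\xi(\theta)}{|\xi(\theta)-x_k|^2}=-\operatorname{Im}\frac{x-x_k}{\xi(\theta)-x_k}.
$$
This vanishes at $x=\pm1$, and we extend it by zero. For the original nodes,
$$
\xi(\theta)-x_k=\frac{e^{i\theta}}{2\varrho}\big(1-\varrho e^{-i(\theta-\theta_k)}\big)\big(1-\varrho e^{-i(\theta+\theta_k)}\big). \tag{7}
$$
The same formula with $\varrho=1$ gives $x-x_k$. Hence
$$
\frac{x-x_k}{\xi(\theta)-x_k}=\varrho\,\chi(\theta-\theta_k)\chi(\theta+\theta_k),\qquad
\chi(v)=\frac{1-e^{-iv}}{1-\varrho e^{-iv}}=1-(1-\varrho)\sum_{l\ge1}\varrho^{\,l-1}e^{-ilv}.
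$$
The moduli of the coefficients of $\chi$ sum to $2$. So the original nodes contribute at most $4$ to $\|b\|_*$. The auxiliary node adds a single column bounded by $1$. Thus $\|b\|_*\le5$.

Apply Lemma 2 to $b/10$ with $\gamma=1/2$. The resulting weights have Lebesgue constant at most $2\lambda_\nu$ and satisfy $\sum_k|b||\ell_k|\le10$. For real $\theta$, define
$$
\Phi(\theta)=\sum_k\frac{|w_k|}{|\xi(\theta)-x_k|^2},\qquad\omega(\theta)=\frac{\sin\theta}{D(\cos\theta)} .
$$
The function $\Phi$ is even, $\omega$ is odd, and $\sinh h\ge h$. The inequality $\sum_k|b||\ell_k|\le10$ therefore gives
$$
|\omega(\theta)|\le\frac{10}{h\,\Phi(\theta)} . \tag{8}
$$
Each of the last two factors in (7) has modulus at least $h/2$ and is $1$-Lipschitz in $\theta$. Also $|\xi-2|\asymp1$. It follows that
$$
\Phi(\theta')\le C\big(1+|\theta-\theta'|/h\big)^4\,\Phi(\theta)\qquad\text{for all }\theta,\theta'. \tag{9}
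$$

**Step 2: The function $\omega$ is large with both signs.** Let $I\subset[h,\pi-h]$ be an interval of length $h$ with midpoint $\theta_I$. We claim that, for each sign,
$$
\Big|\Big\{\theta\in I:\ \pm\omega(\theta)\ge\frac{c\beta}{h\,\Phi(\theta_I)}\Big\}\Big|\ge\frac{\beta h}2 . \tag{10}
$$

Put $\delta=h\sin\theta_I$, $J=\cos I$ and $\Phi_I=\Phi(\theta_I)$. On $I$ we have $\sin\theta\asymp\sin\theta_I\ge ch$. Hence $|J|\asymp\delta$ and $|\xi(\theta_I)-\cos\theta_I|\le C\delta$. Therefore
$$
\sum_k\frac{|w_k|}{(\delta+\operatorname{dist}(x_k,J))^2}\le C\Phi_I .
$$
Split $D=D_1+D_2$, where $D_1$ contains the nodes within distance $\delta$ of $J$. Then $|D_2'|\le C\Phi_I$ on $J$, so $D_2$ varies by at most $C\delta\Phi_I$ there.

The weights in $D_1$ have total modulus at most $C\delta^2\Phi_I$. By Lemma 1(a), with a sufficiently large constant $C$, we have $|D_1(\cos\theta)|\le C\delta\Phi_I/\beta$ on a set $I'\subset I$ with $|I\setminus I'|\le\beta h/2$. Any two values of $D(\cos\theta)$ on $I'$ thus differ by at most $C\delta\Phi_I/\beta$.

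On $[-1,1]$, the sign of $D$ agrees with that of $L$ up to a fixed factor, where $L$ is formed from the original nodes. By the balance condition, $D(\cos\theta)$ takes each sign on a subset of $I'$ of measure at least $\beta h/2$. Since both signs occur, $|D|\le C\delta\Phi_I/\beta$ on all of $I'$. This proves (10).

**Step 3: A bound for the Blaschke product of the poles.** Let $q$ be the numerator of $D$, so that $\deg q\le n+1$. Changing the sign of all weights if necessary, assume that $q>0$ on $[-1,1]$. Take $A$ and $B$ from Lemma 1, with $d=n+3$.

On the circle $z=e^{i\theta}$, the function $\omega$ is a trigonometric polynomial of degree at most $d$ divided by $A(z)A(1/z)$. Hence $B\omega$ extends analytically to the closed disc. We claim that
$$
1-|B(a)|^2\ge c\beta^3\qquad\text{whenever }|a|=\varrho . \tag{11}
$$

Since $B$ has real coefficients, we may assume that $a=\varrho e^{i\theta_*}$ with $\theta_*\in[0,\pi]$. Put
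$$
\psi(z)=\Big(\frac{1-\varrho}{1-\bar az}\Big)^5,\qquad\phi(z)=\Big(\frac{z-a}{1-\bar az}\Big)^5,\qquad\Omega=\frac1{h\,\Phi(\theta_*)} .
$$
On the circle, $|1-\bar az|\asymp h+|\theta-\theta_*|$. By (8) and (9),
$$
|\psi\omega|^2\le\frac{C\,\Omega^2}{(1+|\theta-\theta_*|/h)^2}\le C\,\Omega^2h\,\frac{1-\varrho^2}{|1-\bar az|^2}.
$$
The last factor is the Poisson kernel at $a$, and the Poisson integral of $|1-\overline{B(a)}B|^2$ at $a$ equals $1-|B(a)|^2$. Let $\varepsilon$ be the $L^2$ distance from $\psi\omega$ to $H^2$. Comparing $\psi\omega$ with $\overline{B(a)}B\psi\omega\in H^2$ gives
$$
\varepsilon^2\le C\,\Omega^2h\,\big(1-|B(a)|^2\big). \tag{12}
$$

Next we use the fact that $\omega$ is real. On the circle, $\psi\bar\phi=\bar z^5\bar\psi$. So for every $F\in H^2$,
$$
|\langle\psi\omega,\phi F\rangle|=\big|\big\langle\psi\omega,\overline{z^5F}\big\rangle\big|\le\varepsilon\|F\|_2 ,
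$$
because $\overline{z^5F}$ is orthogonal to $H^2$. The components of $\psi\omega$ in $(H^2)^\perp$ and in $\phi H^2$ therefore both have norm at most $\varepsilon$. The remaining space is $H^2\ominus\phi H^2=\{\psi Q:\deg Q\le4\}$. Hence some polynomial $Q$ of degree at most $4$ satisfies
$$
\|\psi(\omega-Q)\|_2^2\le2\varepsilon^2 . \tag{13}
$$

Choose nine disjoint open intervals of length $h$ in $[h,\pi-h]$, all within distance $10h$ of $\theta_*$. The trigonometric polynomial $\operatorname{Re}Q(e^{i\theta})$ either vanishes identically or has at most eight zeros. So it does not change sign on one of these intervals.

By (9) and (10), that interval contains a set of measure at least $\beta h/2$ on which $\omega\operatorname{Re}Q\le0$ and $|\omega|\ge c\beta\Omega$. On this set, $|\omega-Q|\ge c\beta\Omega$ and $|\psi|\ge c$. Now (13) gives $\varepsilon^2\ge c\beta^3\Omega^2h$. Together with (12), this proves (11).

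**Step 4: Lowering the degree of $q$.** By (11), there is an absolute $c_1>0$ such that $|B|\le e^{-2c_1\beta^3}$ on $|z|=\varrho$. Let $M=\lfloor c_1\beta^3/h\rfloor$, and consider the map $\mathbf B:T\mapsto BT\bmod z^M$ on polynomials of degree less than $M$.

Conjugation by the dilation $T(z)\mapsto T(\varrho z)$ turns $\mathbf B$ into truncated multiplication by $B(\varrho z)$. The dilation has condition number at most $e^{Mh}$. Hence
$$
\|\mathbf B\|\le\tau:=e^{-c_1\beta^3},\qquad\kappa:=\frac{1+\tau}{1-\tau}\le C\beta^{-3}.
$$

For $1\le l\le M$, let $\mathcal G_l$ be the projection onto $H^2\ominus BH^2$ of the polynomials of degree less than $l$. By Lemma 1(c), its elements are $F=T-B\tilde T$, where $\tilde T=P_+(\bar BT)=\mathbf B^*T$. Here $\deg\tilde T<l$ and $\|\tilde T\|_2\le\tau\|T\|_2$. For $|z|=1$,
$$
\|F\|_2^2=\|T\|_2^2-\|\tilde T\|_2^2,\qquad |F(z)|\le\sqrt l\,\big(\|T\|_2+\|\tilde T\|_2\big).
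$$
For the choice $T(\zeta)=\sum_{j<l}(\bar z\zeta)^j$, we also have $|F(z)|\ge\sqrt l\,(\|T\|_2-\|\tilde T\|_2)$. Thus $\mathcal K_l(z)=\sup_{0\ne F\in\mathcal G_l}|F(z)|^2/\|F\|_2^2$ satisfies
$$
l/\kappa\le\mathcal K_l(z)\le\kappa l\qquad(|z|=1). \tag{14}
$$
Moreover, $\mathcal K_l$ is the sum of the squared moduli of any orthonormal basis of $\mathcal G_l$.

If $c_0$ is small enough, then $m=\lfloor c_0\beta^9/h\rfloor\ge1$ satisfies $m+2\le M/(2\kappa^2)$. Let $\{F_j\}$ be an orthonormal basis of $\mathcal G_M\ominus\mathcal G_{m+2}$. By (14),
$$
\frac M{2\kappa}\le\sum_j|F_j|^2=\mathcal K_M-\mathcal K_{m+2}\le\kappa M\qquad(|z|=1).
$$
Each $F_j$ lies in $H^2\ominus BH^2$ and is orthogonal to the projections of $1,z,\dots,z^{m+1}$. It is therefore orthogonal to these monomials themselves. By Lemma 1(c), $F_j=z^{m+2}Q_j/A$ with $\deg Q_j\le d-1-(m+2)=n-m$.

Average $\sum_j|Q_j(e^{i\theta})|^2$ with its reflection under $\theta\mapsto-\theta$. The result is $\tilde q(\cos\theta)$ for a real polynomial $\tilde q$, and
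$$
\deg\tilde q\le n-m,\qquad\frac M{2\kappa}\le\frac{\tilde q}q\le\kappa M\quad\text{on }[-1,1]. \tag{15}
$$

**Step 5: The final weights.** On the original nodes, set $\tilde w_k=\tilde q(x_k)/L'(x_k)$. These weights are nonzero, and they have order $m$ by Remark 1.

Their denominator is $\tilde q/L=\mu D$. Here $\mu=\tilde q/q$ if no auxiliary node was added, and $\mu=(x-2)\tilde q/q$ otherwise. Thus $\tilde w_k=\mu(x_k)w_k$, and the new basis functions are $\ell_k(x)\mu(x_k)/\mu(x)$. By (15), $\max|\mu|/\min|\mu|\le6\kappa^2$ on $[-1,1]$. The Lebesgue constant is therefore at most $12\kappa^2\lambda_\nu\le C\beta^{-6}\ln(n+2)$. ∎

### D. Proof of Theorem 3

Let $I\subset[0,\pi]$ be an interval of length $h=C_0\Lambda/m$ with midpoint $\theta_*$. Since $\Lambda\ge1$ and $h\le\pi$, both $m$ and $mh$ are large when $C_0$ is large. Put
$$
\Delta(\theta)=1+m|\theta-\theta_*|,\qquad I_0=\{\theta:|\theta-\theta_*|\le1/m\}\subset I .
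$$
Then $\sin\theta\asymp\sin\theta_*\ge c/m$ on $I_0$. Write $x_k=\cos\theta_k$ with $\theta_k\in[0,\pi]$.

**Step 1: Localization.** Let $M=\lfloor m/4\rfloor$, and define a polynomial $P$ of degree less than $M$ by
$$
P(\cos\theta)=\sum_\pm\left(\frac{\sin\big(M(\theta\pm\theta_*)/2\big)}{M\sin\big((\theta\pm\theta_*)/2\big)}\right)^2 .
$$
Then $0\le P(\cos\theta)\le C\Delta(\theta)^{-2}$ on $[0,\pi]$, and $P(\cos\theta)\ge c$ on $I_0$. Since $P$ is reproduced,
$$
G(\theta):=\sin\theta\,(PD)(\cos\theta)=-\frac12\sum_kw_kP(x_k)\Big(\cot\frac{\theta-\theta_k}2+\cot\frac{\theta+\theta_k}2\Big).
$$
Let $V=\sum_k|w_k|P(x_k)$, which is positive because $G\not\equiv0$. Integrating Lemma 1(a) gives, for every measurable $Y\subset[0,\pi]$,
$$
\int_Y|G|^{2/3}\,d\theta\le C\,V^{2/3}|Y|^{1/3}. \tag{16}
$$
For $\theta\in I_0$, we have
$$
|\cos\theta-x_k|\le|\theta-\theta_k|\big(\sin\theta+|\theta-\theta_k|\big)\le\frac{C\sin\theta_*}m\,\Delta(\theta_k)^2 .
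$$
Combining this with the bounds on $P$ and the definition of $\Lambda$, we get
$$
V\le\frac{C\sin\theta_*}m\sum_k\frac{|w_k|}{|\cos\theta-x_k|}\le\frac{C\Lambda}m\,|G(\theta)|\qquad(\theta\in I_0). \tag{17}
$$

Now let $F=(1-x^2)P^3D/\sin\theta_*$, viewed as a function of $\theta$. Then $F=G\,P^2\sin\theta/\sin\theta_*$, and $\sin\theta/\sin\theta_*\le C\Delta(\theta)$. So $|F|\le C\Delta^{-3}|G|$ on $[0,\pi]$, and $|F|\ge c|G|$ on $I_0$. Using (17) on $I_0$, and (16) on dyadic pieces outside $I$, we obtain
$$
\int_{I_0}|F|^{2/3}\ge\frac{c\,V^{2/3}}{\Lambda^{2/3}m^{1/3}},\qquad
\int_{[0,\pi]\setminus I}|F|^{2/3}\le C\,V^{2/3}\sum_{j\ge0}\frac{(2^jh)^{1/3}}{(2^jmh)^2}\le\frac{C\,V^{2/3}}{(C_0\Lambda)^{5/3}m^{1/3}} . \tag{18}
$$

**Step 2: Both signs carry mass.** We use the subharmonic function method of Pichorides [20]. Since $D(x)=O(x^{-m-1})$ at infinity, $F$ vanishes at $x=\infty$. Under $x=(z+1/z)/2$, it becomes analytic in the open unit disc and vanishes at $z=0$. On the circle it is real and has only simple poles.

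The function $\Psi(w)=|w|^{2/3}\cos(\frac23\arg w)$, with $|\arg w|\le\pi$, is subharmonic on $\mathbb C$. Indeed, it is harmonic off the nonpositive axis, it is the maximum of two harmonic branches near the negative axis, and it has positive means on circles around $0$.

Apply the mean value inequality to $\Psi\circ F$, and let the radius tend to $1$. The limit is justified by dominated convergence, since the poles are simple and $2/3<1$. With $F_\pm=\max(\pm F,0)$, this gives
$$
\int_0^\pi F_+^{2/3}\ge\frac12\int_0^\pi F_-^{2/3}.
$$
The same holds for $-F$. Each sign therefore carries at least one third of $\int_0^\pi|F|^{2/3}$.

**Step 3: Conclusion.** Let $Y_\pm=\{\theta\in I:\pm F>0\}$. For large $C_0$, the second integral in (18) is at most one sixth of the first. Step 2 and (16) then give
$$
\frac{c\,V^{2/3}}{\Lambda^{2/3}m^{1/3}}\le\int_{Y_\pm}|F|^{2/3}\le C\,V^{2/3}|Y_\pm|^{1/3}.
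$$
Hence $|Y_\pm|\ge c/(m\Lambda^2)=ch/(C_0\Lambda^3)$. Since $q$ has no zero in $[-1,1]$, the sign of $F$ agrees almost everywhere with that of $L(\cos\theta)$, up to a fixed factor. The nodes are therefore $(h,c\Lambda^{-3})$-balanced. ∎
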